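# THE PRICE OF AN UNKNOWN MARGIN FOR PENALTIES COMPUTED MODEL BY MODEL

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study selection from a finite weighted list of non-nested models, with bounded loss and a margin condition whose constant is unknown. A penalty may be any function of the model, its weight and the sample, but may not depend on the other models. At a fixed confidence level, and in the worst case over lists, the best such penalty loses a factor of order $n^{1/3}$ against the oracle inequality for known margin. Pairwise comparisons lose only a constant. To reduce the loss to a constant, one needs order $\log n$ penalties chosen in advance, or order $\log\log n$ penalties chosen in succession, and these numbers suffice. The examples are long lists of one-element models.

**1. Introduction.** In her discussion [14] of Koltchinskii's lecture [6], van de Geer builds a penalty from a cross-validation term and two corrections that require the margin behavior to be known. One of these, her $\alpha(k)$, involves the overall margin and the weight $t_k$ of the model. It is present even when every model consists of a single function. She also points out that a comparison method can do without this knowledge.

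This leaves two questions. Can a better penalty do without it? If not, how many penalized minimizations does it take to make up for it? Section 2 contains upper bounds. Section 3 answers the first question in the negative and determines the loss. Section 4 treats penalties that may use the results of earlier minimizations.

Penalization is known to adapt to the margin for nested models; see Bartlett [3], Koltchinskii [7] and Arlot and Bartlett [1]. For $M$ arbitrary models, hold-out adapts if the weights are all replaced by a quantity of order $\log M$ (Blanchard and Massart [4]). Two negative results are close to ours. Lecué [9] gives lower bounds for penalties of restricted size, in oracle inequalities with leading constant one. Arlot and Bartlett [1] show that no selection method can adapt to a separate margin for each of several non-nested models. We ask only for adaptation to the overall margin, which is attainable, and we restrict neither the form of the penalty nor the leading constant.

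We now fix the notation. Let $X_1,\ldots,X_n$ be i.i.d. with distribution $P$ on $S$, and let $\mathcal F$ be a class of loss functions with values in $[0,1]$. Let $f_*$ minimize $Pf$ over $\mathcal F$, and write
$$\mathcal E_*(f):=P(f-f_*),\qquad \sigma^2(f):=Pf^2-(Pf)^2 .$$
Fix $3\le\tau\le n$ and put $N:=n/\tau$. A *candidate* is a pair $(f,t)$, standing for the model $\{f\}$ with weight $t$. A *list* is a finite nonempty set of candidates $(f_k,t_k)$ with $f_k\in\mathcal F$ and
$$\sum_k e^{-t_k}\le e^{-\tau}.\tag{1}$$

CONDITION C$(h)$. *We have $0<h\le1$, and $\mathcal E_*(f)\ge h\sigma^2(f-f_*)$ for all $f\in\mathcal F$.*

When $h$ is known, Lemma 4 of [14] gives, with probability at least $1-e^{-\tau}$, an excess risk of order at most
$$\Gamma_h:=\min_k\Big\{\mathcal E_*(f_k)+\frac{t_k}{nh}\Big\}.$$

A *ranking* is a strict total order on all possible candidates. It may depend measurably on the sample and on a random seed, but not on the list. Its *winner* is the listed candidate that comes first. Every criterion $P_nf+\hat\pi(f,t)$, with ties broken in a fixed order, is a ranking. This includes Rademacher, variance and cross-validation penalties. We consider two kinds of selection rule.

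- A *parallel rule* uses $r$ rankings and returns one of their winners.
- A *sequential rule* does the same, but each ranking may also depend on the earlier winners, both the functions and their weights.

The *price* of a rule with output $\hat f$ is the infimum of those $R\ge1$ such that
$$\mathbf P\big(\mathcal E_*(\hat f)>R\,\Gamma_h\big)\le e^{-\tau}$$
for all $h$, $P$, $\mathcal F$ and lists satisfying Condition C$(h)$. Let $R_{\rm par}(r)$ and $R_{\rm seq}(r)$ be the infima of the prices for the two kinds of rule. We take $S=\mathbb N\times\{-1,1\}$, although the upper bounds hold on any space. Throughout, $c$ and $C$ are positive absolute constants.

THEOREM 1. *For all $r\ge1$ and $3\le\tau\le n$, the following hold.*

(i) *We have $cN^{1/(4r+1)}\le R_{\rm par}(r)\le CN^{1/(2r+1)}$. If $\tau\ge1+\log(r+1)$, then*
$$cN^{1/(2r+1)}\le R_{\rm par}(r)\le CN^{1/(2r+1)}.$$

(ii) *We have $cN^{16^{-r}}\le R_{\rm seq}(r)\le CN^{2^{-r}}$. If $\tau\ge r$, then $R_{\rm seq}(r)\ge cN^{4^{-r}}$.*

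Thus the best single penalty has price of order $N^{1/3}$. As $N\to\infty$, a sufficiently large constant price is reached with $r$ of order $\log N$ in parallel, or of order $\log\log N$ in succession, and not with $r$ of smaller order. Theorems 2 and 3 give the price of a single penalty for lists of limited length and for an unknown Tsybakov exponent.

A penalty meant for arbitrary models has to handle one-element models, so the lower bounds apply to it. The upper bounds extend to arbitrary models by data splitting: fit $\hat f_k$ on one sample and select from the list $(\hat f_k,t_k)$ on another.

**2. Upper bounds.** The tools in this section are familiar. Comparison methods adapted to the margin appear in [12] and [6]. Successive improvement by empirical bounds on risk differences is used by Audibert [2] and Catoni [5], and localization in $\log\log n$ steps goes back to [8]. We give the versions needed for Theorem 1.

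Adjoin a reference candidate $(f_0,t_0):=(0,\tau)$, which is not available for selection. Put
$$s_k:=t_k/n,\qquad d^2(k,l):=P(f_k-f_l)^2,\qquad \hat d^2(k,l):=P_n(f_k-f_l)^2.$$
By (1), $s_k\ge1/N$. Let $w(k,k):=0$, and for $k\ne l$ let
$$w(k,l):=2\hat d(k,l)\sqrt{s_k\vee s_l}+7(s_k\vee s_l).$$

LEMMA 1. *There is an event $E$ of probability at least $1-e^{-\tau}$ on which, for all $k,l$,*
$$|(P_n-P)(f_k-f_l)|\le w(k,l),\qquad \hat d(k,l)\le d(k,l)+\sqrt{2(s_k\vee s_l)}.$$

PROOF. Fix $k\ne l$ and let $u=2(s_k\vee s_l)$. By Bernstein's inequality, outside an event of probability at most $4e^{-nu}\le4e^{-t_k-t_l}$,
$$|(P_n-P)(f_k-f_l)|\le d\sqrt{2u}+2u/3,\qquad |\hat d^2-d^2|\le d\sqrt{2u}+u/3.$$
The second inequality gives $\hat d\le d+\sqrt u$ and $d\le\hat d+2\sqrt u$. Insert the last bound in the first inequality. Summed over unordered pairs, the exceptional probability is at most $8e^{-2\tau}\le e^{-\tau}$. □

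We work on $E$ for the rest of this section. It is convenient to allow a defect $\beta\ge0$ in the margin condition.

CONDITION C$(h,\beta)$. *We have $0<h\le1$, and $h\sigma^2(f_k-f_*)\le\rho_k:=\mathcal E_*(f_k)+\beta$ for all listed $k$.*

Write $B_k:=\rho_k+s_k/h$. The condition gives $P(f_k-f_*)^2\le2\rho_k/h$. Hence, for listed $k,l$ and all $s,\lambda>0$,
$$d^2(k,l)\le\frac{4(\rho_k+\rho_l)}h,\qquad d(k,l)\sqrt s\le\lambda(\rho_k+\rho_l)+\frac{s}{\lambda h}.\tag{2}$$
Taking $\lambda=1/8$, we obtain
$$w(k,l)\le2d(k,l)\sqrt{s_k\vee s_l}+10(s_k\vee s_l)\le\frac{\rho_k+\rho_l}4+\frac{26(s_k\vee s_l)}h.\tag{3}$$
The first inequality in (3) also holds for the reference candidate.

LEMMA 2. *Assume Condition C$(h,\beta)$.*

(i) *A minimizer $l$ of $P_nf_l+27s_l/h$ satisfies $B_l\le71\min_kB_k$.*

(ii) *Go through any sublist in order of increasing weight, starting with its first member as the current choice $m$. Replace $m$ by the next candidate $l$ whenever $P_n(f_m-f_l)>w(m,l)$. The final choice satisfies $\rho_m\le104B_k$ for every $k$ in the sublist.*

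PROOF. For (i), Lemma 1 gives $\rho_l-\rho_k\le27(s_k-s_l)/h+w(k,l)$. By (3),
$$\tfrac34\rho_l+s_l/h\le\tfrac54\rho_k+53s_k/h.$$

For (ii), every replacement lowers the true risk. When $k$ is reached, either it becomes the current choice, or $\rho_m-\rho_k\le2w(m,k)$ with $s_m\le s_k$. In the second case, (3) gives $\rho_m\le3\rho_k+104s_k/h$. □

The method in (ii) does not use $h$. Applied to the whole list, it has price at most 104.

PROOF OF THE UPPER BOUND IN THEOREM 1(i). Let $Q=N^{1/(2r+1)}$ and $h_j=Q^{-j}$. Use the penalties $27s_k/h_j$, $j=1,\ldots,r$, and apply Lemma 2(ii) to their winners.

If $h_j\le h\le h_{j-1}$ for some $j$, then Condition C$(h_j,0)$ holds and $s_k/h_j\le Qs_k/h$. If $h<h_r$, we use Condition C$(h_r,h_r)$, which always holds. Since $h_r^2=Q/N\le Qs_k$, we then have $h_r+s_k/h_r\le2Qs_k/h$. In both cases, the two parts of Lemma 2 give $\mathcal E_*(\hat f)\le CQ\Gamma_h$. □

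The next lemma gives the upper bound in Theorem 1(ii).

LEMMA 3. *Assume Condition C$(h)$. Put $m_0=0$, and let $m_j$ minimize $P_nf_l+3w(l,m_{j-1})$ over the list. Then $\mathcal E_*(f_{m_r})\le CN^{2^{-r}}\Gamma_h$.*

PROOF. Take $\beta=0$ and fix a listed $k$. For $j\ge2$, comparison with $l=m_{j-1}$ shows that $Pf_{m_j}\le Pf_{m_{j-1}}$. For $j\ge1$, write $l=m_j$ and $m=m_{j-1}$. We have
$$P_n(f_l-f_k)\le3w(k,m)-3w(l,m).\tag{4}$$
Lemma 1, applied to the pairs $(l,m)$ and $(m,k)$, therefore gives
$$\rho_l-\rho_k\le4w(k,m)-2w(l,m).\tag{5}$$

Suppose first that some winner has weight greater than $t_k$, and consider the first round in which this happens. Then $s_m\le s_k<s_l$, and the triangle inequality gives
$$w(k,m)\le2\hat d(k,l)\sqrt{s_k}+\sqrt{s_k/s_l}\,w(l,m).$$
If $s_l\ge16s_k$, then (5) and Lemma 1 yield
$$\rho_l-\rho_k\le8\hat d(k,l)\sqrt{s_k}-7s_l\le8d(k,l)\sqrt{s_k}.$$
If $s_l<16s_k$, then (4), Lemma 1 and (3) yield
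$$\rho_l-\rho_k\le6\hat d(k,l)\sqrt{s_k}+w(k,l)\le4w(k,l)\le32d(k,l)\sqrt{s_k}+640s_k.$$
In either case, (2) with $\lambda=1/64$ gives $\rho_l\le CB_k$. The later rounds do not increase the risk.

Otherwise, all winners have weight at most $t_k$. By (5) and (3),
$$\rho_{m_j}\le\rho_k+8d(k,m_{j-1})\sqrt{s_k}+40s_k.$$
Put $x_0=N$ and $x_j=1\vee(\rho_{m_j}/B_k)$. Then $x_j\le73\sqrt{x_{j-1}}$. For $j\ge2$ this follows from (2), and for $j=1$ from $d\le1$ and $B_k\ge s_k\ge1/N$. Hence $x_r\le73^2N^{2^{-r}}$. □

**3. The case of penalties chosen in advance.** Our examples are classification problems. An observation is $X=(U,Y)$, and a classifier $g$ has loss $1\{g(U)\ne Y\}$. We first show that it is enough to specify which classifiers are right on each observation.

A *table* is a finite random vector of signs $e=(e_k)_{k\in I}$, together with weights $t_k$. Let $G=(g_k)_{k\in I}$ map $\{1,\ldots,K\}$ onto $\{-1,1\}^I$, and set $g_k=1$ beyond $K$. Draw $e$ and an independent fair sign $Y$, and then draw $U$ uniformly from $G^{-1}(Ye)$. We call the resulting classification problem a *realization* of the table. It satisfies $Yg_k(U)=e_k$, so $g_k$ has risk $(1-\mathbf Ee_k)/2$.

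For an index $*$, let $\Pi=(e_ke_*)_{k\in I}$ be the pattern of agreement with $*$. Since $G(U)=(Ye_*)\Pi$ and $Ye_*$ is independent of $e$,
$$\mathbf E\big(Yg_*(U)\mid U\big)=\mathbf E(e_*\mid\Pi).\tag{6}$$

Given $n$ independent copies $e(1),\ldots,e(n)$, the *record* of $k$ is
$$\big(e_k(1),\ldots,e_k(n);\,t_k;\,\zeta_k\big),$$
where the tags $\zeta_k$ are independent and uniform on $[0,1]$. A *record rule* ranks records instead of candidates. Its rankings depend only on an independent seed and, if it is sequential, on the earlier winning records. A rule *misses* $k$ if $k$ is not among its winners.

LEMMA 4. *Fix a rule, finitely many tables and $\varepsilon>0$. There is a record rule of the same kind, with the same $r$, that has the following property. If it misses an index of one of the tables with probability $q$, then on some realization of that table the original rule misses that index with probability at least $q-\varepsilon$.*

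PROOF. Add to the seed fair signs $Y_1,\ldots,Y_n$ and a sample $U_1,\ldots,U_n$ drawn without replacement from $\{1,\ldots,K\}$. Turn a record into a classifier by setting $g_k(U_i)=Y_ie_k(i)$ and reading its other values on $\{1,\ldots,K\}$ from the binary digits of $\zeta_k$. Rank these classifiers by the original rule with sample $(U_i,Y_i)$, and break ties by the tags. This defines the record rule.

Let $p$ be the law of $e$ and $H=2^{|I|}$. In this experiment, an outcome $(G,u,y)$ with distinct $u_i$ has probability
$$\frac{2^{-n}H^{n-K}}{K(K-1)\cdots(K-n+1)}\prod_ip\big(y_iG(u_i)\big).$$
In a second experiment, choose $G$ uniformly among all maps and, if it is onto, sample from its realization. For onto $G$, the ratio of the second probability to the first is
$$\frac{K(K-1)\cdots(K-n+1)}{K^n}\prod_i\frac{K}{H\,|G^{-1}(G(u_i))|}.$$
As $K\to\infty$, the law of large numbers shows that, in the first experiment, $G$ is onto with probability tending to one and this ratio tends to one in probability. So the total variation distance between the experiments tends to zero. Take $K$ large enough for all the tables, and average over $G$. □

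The next lemma says that a good candidate rarely comes first among many worse ones of the same weight, whatever the ranking. For the ranking by empirical risk, a related example is Proposition 1 of [7].

LEMMA 5. *Given a random element $Z$, let $W_0,\ldots,W_M$ be independent. Suppose that $W_1,\ldots,W_M$ have law $\mu_Z$, and that $W_0$ has density $\Lambda_Z$ with respect to $\mu_Z$. Let $A(Z,W_m)$ be a finite nonempty set of records, and let a ranking be determined by $Z$. If*
$$M=\lfloor e^T\rfloor,\qquad \mathbf E\int\Lambda_Z^2\,d\mu_Z\le e^{T/2},$$
*then the probability that some record of $A(Z,W_0)$ precedes all records of the other $M$ sets is at most $e^{-T/4}$.*

PROOF. If $W_0$ also had law $\mu_Z$, the probability would be at most $1/(M+1)\le e^{-T}$, by symmetry. Change the measure and apply the Cauchy–Schwarz inequality. □

We now construct $D+1$ problems, of which one ranking can, with high probability, solve at most one.

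LEMMA 6. *Let $D\ge r$, $\Delta>0$, $0<\theta_1\le\cdots\le\theta_D\le\theta_{D+1}=1/2$ and $0<T_0<\cdots<T_D$. Put $v_j=2\Delta/\theta_j$, and assume*
$$V:=\sum_{j=1}^Dv_j\le\frac12,\qquad 8n\Delta\sum_{l=1}^j\theta_l\le\frac{T_j}2\quad(1\le j\le D).\tag{7}$$
*For every parallel rule with $r$ rankings, there are $i\in\{0,\ldots,D\}$ and a classification problem with the following properties.*

(a) *One candidate has weight $2T_0$, and $\lfloor e^{T_j}\rfloor$ candidates have weight $2T_j$, for $1\le j\le D$.*

(b) *One candidate of weight $2T_i$ is a Bayes classifier, and all other candidates have excess risk at least $\Delta$.*

(c) *Almost surely $|\mathbf E(Y\mid U)|\ge\theta_{i+1}$. Moreover, $|\mathbf E(Y\mid U)|\ge1/2$ outside a set of probability at most $V$.*

(d) *The rule misses the Bayes classifier with probability at least $1-r/(D+1)-\eta$, where $\eta=\sum_{j=1}^Dje^{-T_j/4}$.*

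PROOF. Draw $J\in\{0,\ldots,D\}$ with $\mathbf P(J=l)=v_l$ for $l\ge1$. When $J=0$, all signs are $1$. When $J=l\ge1$, draw signs $a\le b$ with means $\theta_l$ and $2\theta_l$. For $0\le i\le D$, the candidate $A_i$ has weight $2T_i$, and its sign is $b$ if $l\le i$ and $a$ if $l>i$.

For $i<j$ and $1\le m\le\lfloor e^{T_j}\rfloor$, let $A_{ijm}$ be a candidate of weight $2T_j$. It has an independent fair sign when $i<J\le j$. Otherwise it has the common sign of $A_i$ and $A_j$. Table $i$ consists of
$$A_0,\ldots,A_i\quad\text{and all }A_{ijm}\text{ with }j>i,$$
and its distinguished index is $*=A_i$. The risk of $A_j$ with $j<i$, or of $A_{ijm}$ with $j>i$, exceeds that of $A_i$ by $|j-i|\Delta$.

Consider the pattern $\Pi$ in table $i$. Given $J=l>i$, it is independent of $e_*$, which has mean $\theta_l$. Given $J\le i$, any disagreement forces $e_*=1$. Thus $\mathbf E(e_*\mid\Pi)\ge\theta_{i+1}$ on the patterns with a disagreement, and these have total probability at most $V$. On the pattern of full agreement, $J=0$ contributes $1-V\ge1/2$ to the expectation of $e_*$, and every other value of $J$ contributes a nonnegative amount. So the conditional mean there is at least $1/2$. By (6), properties (b) and (c) hold in every realization.

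To obtain the exact counts in (a), fill each table with further candidates of sign $-e_*$. They do not change $\mathbf E(e_*\mid\Pi)$, and their excess risk is $\mathbf Ee_*\ge1/2\ge\Delta$.

Now take the record rule of Lemma 4. Generate all tables together, so that each $A_i$ has the same record wherever it occurs. Fix one of the rankings, and call a pair $i<j$ *bad* if $A_j$ precedes every $A_{ijm}$.

To apply Lemma 5, let $Z$ consist of the seed, the $n$ values of $J$, and the signs of $A_j$ on the observations with $J\notin(i,j]$. Let $W_0$ consist of the remaining signs and the tag of $A_j$, and define $W_m$ in the same way from $A_{ijm}$. By (7),
$$\mathbf E\int\Lambda_Z^2\,d\mu_Z=\Big(1+4\sum_{i<l\le j}v_l\theta_l^2\Big)^n\le e^{T_j/2}.$$
The expected number of bad pairs is therefore at most $\eta$.

Suppose that $A_i$ wins in table $i$ and $A_j$ wins in table $j$, where $i<j$. Then $A_j$ precedes $A_i$, which precedes every $A_{ijm}$. So the pair is bad. The expected number of tables in which this ranking finds the Bayes classifier is thus at most $1+\eta$. It follows that, in some table, all $r$ rankings miss it with probability at least
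$$1-\frac{r(1+\eta)}{D+1}>1-\frac r{D+1}-\eta.$$
Lemma 4, with $\varepsilon$ smaller than this gap, gives (d). □

PROOF OF THE LOWER BOUNDS IN THEOREM 1(i). For $64\le Q\le N^{1/(2D+1)}$, take
$$T_j=\tau Q^j,\qquad \theta_j=\tfrac12Q^{j-1-D},\qquad \Delta=\frac{Q^{D+1}}{16N}.$$
Then $v_j\le Q^{1-j}/4$ and $8n\Delta\sum_{l\le j}\theta_l\le16n\Delta\theta_j=T_j/2$, so (7) holds. So does (1), because its left-hand side is at most $e^{-2\tau}+\sum_{j\ge1}e^{-\tau Q^j}$.

By (c), Condition C$(h)$ holds with $h=\theta_{i+1}$, even when $\mathcal F$ consists of the losses of all classifiers. Moreover,
$$\Gamma_h\le\frac{2T_i}{nh}=\frac{4Q^D}N=\frac{64\Delta}Q.$$
Hence
$$\mathbf P\Big(\mathcal E_*(\hat f)\ge\frac Q{64}\Gamma_h\Big)\ge1-\frac r{D+1}-2e^{-\tau Q/4}.\tag{8}$$
The right-hand side exceeds $e^{-\tau}$ if $D=2r$, and also if $D=r$ and $\tau\ge1+\log(r+1)$. Take $Q=N^{1/(2D+1)}$. If this is below 64, the assertion is trivial, since prices are at least one. □

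In these examples the approximation error is zero, so a larger leading constant in the oracle inequality would not help. By (a), neither would knowledge of the number of models and of their weights. For $r=D=1$, the bound in (8) is nearly $1/2$, so the loss also occurs in expectation.

The lists we used are long. The following theorem shows how the price depends on their length.

THEOREM 2. *If only lists of at most $M\ge2$ candidates are admitted, the best price of a single ranking is, up to absolute constants,*
$$\min\{N^{1/3},\ 1+\tau^{-1}\log M\}.$$

PROOF. For the lower bound, use (8) with $D=r=1$ and $Q=\min\{N^{1/3},\tau^{-1}\log(M-1)\}$. The list has at most $1+e^{\tau Q}\le M$ members, and the case $Q<64$ is again trivial.

The upper bound $CN^{1/3}$ is in Theorem 1. For the other one, apply Lemmas 1 and 2(i) with every weight replaced by $\tau+\log M$. The penalty is then constant, so its winner does not depend on $h$. Finally, $\tau+\log M\le(1+\tau^{-1}\log M)t_k$. □

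So, for $\log M\le\tau N^{1/3}$, no penalty improves the order of the worst-case price of the unpenalized hold-out rule of [4].

Next, let $\kappa\ge1$ and $\gamma=\kappa/(2\kappa-1)$. Consider the margin condition
$$\mathcal E_*(f)\ge\big(\sigma^2(f-f_*)/2\big)^\kappa\qquad\forall f\in\mathcal F,\tag{9}$$
and replace $\Gamma_h$ by $\min_k\{\mathcal E_*(f_k)+(t_k/n)^\gamma\}$ in the definition of the price.

THEOREM 3. *Suppose that the exponent in (9) is known to be either $1$ or a given $\kappa>1$, and let $\gamma=\kappa/(2\kappa-1)$. The best price of a single ranking is $N^{\gamma(1-\gamma)}$, up to constants depending only on $\kappa$.*

PROOF. Put $R=N^{\gamma(1-\gamma)}$. For the upper bound, use Lemma 2(i) with $h=1/(2R)$. Exponent $1$ implies Condition C$(h,0)$. Since $z/R\le z^\kappa+R^{-\kappa/(\kappa-1)}$ for $z\ge0$, exponent $\kappa$ implies Condition C$(h,\beta)$ with $\beta=RN^{-\gamma}\le Rs_k^\gamma$. Also $s_k/h\le2Rs_k^\gamma$ when $s_k\le1$, and the desired bound is trivial when $s_k>1$.

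For the lower bound we may assume $N^{1-\gamma}\ge5$. Apply Lemma 6 with $D=r=1$ and
$$T_0=\tau,\quad T_1=\tau N^{1-\gamma},\quad v_1=\tfrac12N^{-\gamma/(2\kappa-1)},\quad \theta_1=\tfrac12v_1^{\kappa-1},\quad \Delta=\tfrac14v_1^\kappa.$$
Both (1) and (7) hold. If $i=1$, then (c) gives (9) with exponent $1$. If $i=0$, let a classifier differ from the Bayes classifier on mass $x\le v_1$ inside the exceptional set of (c), and on mass $y$ outside it. Its excess risk is at least
$$\theta_1x+y/2\ge(x^\kappa+y^\kappa)/2\ge\big((x+y)/2\big)^\kappa,$$
which gives (9) with exponent $\kappa$.

In both cases the benchmark is at most $2N^{-\gamma}$. The excess risk is at least $\Delta=2^{-\kappa-2}N^{-\gamma^2}$ with probability at least $1/2-e^{-15/4}>e^{-\tau}$. □

**4. The case of penalties chosen in succession.** A sequential rule can measure distances from an earlier winner, as in Lemma 3. We therefore repeat the two-problem construction at $D$ scales, in such a way that a winner from a coarse scale leaves the finer scales unexplored. The argument is in the spirit of round elimination in communication complexity [10].

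LEMMA 7. *Let $D\ge r$ and $Q:=N^{4^{-D}}\ge5$. For every sequential rule with $r$ rankings there is a classification problem, with $\mathcal F$ the set of listed loss functions, such that Condition C$(h)$ holds for some $h$ and*
$$\mathbf P\Big(\mathcal E_*(\hat f)\ge\frac Q{640}\Gamma_h\Big)\ge\mathbf P\big({\rm Bin}(D,\tfrac12)\ge r\big)-2e^{-\tau Q^2/4}.$$

PROOF. *The scales.* Put $q_j=Q^{4^{D-j}}$ for $0\le j\le D$. Let $v_1=1/10$ and $v_{j+1}=v_j/q_j$. Start from $h_\emptyset=1$ and $T_\emptyset=\tau$. For a binary string $\nu$ of length $j-1<D$, define
$$\theta_\nu=h_\nu/q_j,\qquad (h_{\nu0},T_{\nu0})=(\theta_\nu,T_\nu),\qquad (h_{\nu1},T_{\nu1})=(h_\nu,q_j^2T_\nu).$$
Since $q_0=N$ and $q_{j-1}=q_j^4$, induction gives $10nv_{j+1}h_\nu^2=q_jT_\nu$ for every $\nu$ of length $j$. In particular,
$$10nv_j\theta_\nu^2=T_{\nu1}\quad(|\nu|=j-1),\qquad 10nv_{D+1}h_\omega^2=QT_\omega\quad(|\omega|=D).\tag{10}$$
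For $|\omega|=D$, the $T_\omega$ are distinct numbers of the form $\tau Q^{2m}$, with $m$ a nonnegative integer. The same is true of the numbers $T_{\nu1}$, $|\nu|<D$, with $m\ge1$.

*The candidates.* Candidates are words $x=x_1\cdots x_D$. The *type* of a word or prefix is obtained by replacing the letter $\mathsf a$ by $0$ and every other letter by $1$. After a prefix of type $\nu$, the permitted letters are
$$\mathsf a,\ \mathsf b,\ 1,\ldots,M_\nu,\qquad M_\nu=\lfloor e^{T_{\nu1}}\rfloor.$$
A word of type $\omega$ has weight $2T_\omega$. Each occurrence of $1$ in the type multiplies $T$ by at least 25, so there are at most $e^{1.1T_\omega}$ words of type $\omega$. Only one word has type $0\cdots0$. The sum in (1), taken over all words, is therefore at most
$$e^{-2\tau}+\sum_{m\ge1}e^{-0.9\tau25^m}\le e^{-\tau}.$$

Draw $J\in\{0,\ldots,D\}$ with $\mathbf P(J=j)=v_j$ for $j\ge1$. Independently for each $\nu$ with $|\nu|<D$, draw signs $\xi_{\nu,\mathsf a}\le\xi_{\nu,\mathsf b}$ with means $0$ and $\theta_\nu$. Draw also independent signs $\xi_{\nu,m}$, $1\le m\le M_\nu$, with mean $-\theta_\nu$. The word $x$ has sign $1$ if $J=0$. If $J=j\ge1$, it has sign $\xi_{\nu,x_j}$, where $\nu$ is the type of $x_1\cdots x_{j-1}$.

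Let $\bar\nu$ be the prefix obtained from $\nu$ by writing $\mathsf a$ for $0$ and $\mathsf b$ for $1$. Let $[y]$ be the set of words with prefix $y$. Define
$$L_\emptyset=\emptyset,\qquad L_{\nu0}=L_\nu\cup\bigcup_{m=1}^{M_\nu}[\bar\nu m],\qquad L_{\nu1}=L_\nu\cup[\bar\nu\mathsf a].$$
For $\omega\in\{0,1\}^D$, table $\omega$ consists of the words in $L_\omega\cup\{\bar\omega\}$.

*The margin.* Let $x\in L_\omega$ first differ from $\bar\omega$ in position $j$, and put $\nu=\omega_1\cdots\omega_{j-1}$. The two signs agree when $J<j$. The event $J=j$ contributes $v_j\theta_\nu/2=v_{j+1}h_\nu/2$ to the risk of $x$ minus that of $\bar\omega$. On $J=l>j$, both signs have mean at most $h_\nu/q_l$ in absolute value. These events together contribute at most $h_\nu\sum_{l>j}v_{l+1}\le v_{j+1}h_\nu/4$ in absolute value. Thus $\bar\omega$ is the risk minimizer, and
$$\mathcal E_*(f_x)\ge\frac{v_j\theta_\nu}4=\frac{v_{j+1}h_\nu}4\ge\frac{v_{D+1}h_\omega}4.\tag{11}$$

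If $\omega_j=0$, the two signs differ with probability at most $2v_j$, and $h_\omega\le\theta_\nu$. If $\omega_j=1$, they differ with probability at most $v_j\theta_\nu/2+\sum_{l>j}v_l\le2v_{j+1}$, and $h_\omega\le h_\nu$. So Condition C$(h)$ holds with $h=h_\omega/8$. By (10),
$$\Gamma_h\le\frac{16T_\omega}{nh_\omega}=\frac{160v_{D+1}h_\omega}Q.$$
In view of (11), every word in $L_\omega$ has excess risk at least $Q\Gamma_h/640$. It remains to bound from below the probability of missing $\bar\omega$.

*One round.* Take the record rule of Lemma 4, and generate the records of all words together. For $\nu\ne\emptyset$, let $\prec_{\nu,i}$ be the $i$th ranking used by the rule when it is run on $L_\nu$. Let $\prec_{\emptyset,1}$ be its first ranking. Call a string $\nu$ with $|\nu|<D$ *bad* if, for some $i\le r\wedge(|\nu|+1)$, a word of $[\bar\nu\mathsf b]$ precedes all words of $\bigcup_m[\bar\nu m]$ under $\prec_{\nu,i}$.

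No word of $L_\nu$ has a type beginning with $\nu$. Hence $\prec_{\nu,i}$ is determined by the element $Z$ consisting of the seed, the sampled values of $J$ and of all $\xi_{\nu',\cdot}$ with $\nu'\ne\nu$, and the tags in $L_\nu$.

Let $j=|\nu|+1$. For a letter $y\ne\mathsf a$, let $W_y$ consist of the values of $\xi_{\nu,y}$ on the observations with $J=j$, together with the tags in $[\bar\nu y]$. The records of $[\bar\nu y]$ are the same function of $(Z,W_y)$ for all these $y$. Lemma 5 applies, with $W_{\mathsf b}$ in the role of $W_0$, because $\theta_\nu\le1/5$ and (10) give
$$\mathbf E\int\Lambda_Z^2\,d\mu_Z=\Big(1+\frac{4v_j\theta_\nu^2}{1-\theta_\nu^2}\Big)^n\le e^{5nv_j\theta_\nu^2}=e^{T_{\nu1}/2}.$$
Therefore
$$\mathbf P(\nu\text{ is bad})\le(|\nu|+1)e^{-T_{\nu1}/4}.\tag{12}$$

*All rounds.* Fix the seed and the records. Let $\mathcal I_\nu$ be the collection of nonempty lists $L$ with
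$$L_\nu\subset L\subset L_\nu\cup[\bar\nu].$$
Let $i(\nu)$ be the largest $i\le r\wedge|\nu|$ such that the first $i$ winners are the same for all $L\in\mathcal I_\nu$ and belong to $L_\nu$. Since $\mathcal I_{\nu0}$ and $\mathcal I_{\nu1}$ are contained in $\mathcal I_\nu$, this number does not decrease when $\nu$ is extended.

Suppose that $|\nu|<D$, that $\nu$ is not bad and that $i(\nu)<r$. On every list of $\mathcal I_\nu$, the next ranking is $\prec_{\nu,i(\nu)+1}$. Its first element in $L_\nu\cup[\bar\nu]$ is not in $[\bar\nu\mathsf b]$, so it belongs to $L_{\nu'}$ for one of the children $\nu'\in\{\nu0,\nu1\}$. This element wins the round on every list of $\mathcal I_{\nu'}$, and hence $i(\nu')\ge i(\nu)+1$. Mark one such child. At every other string of length less than $D$, mark the child $\nu0$.

Now choose $\omega$ uniformly and independently of everything else. The number of its marked prefixes has the ${\rm Bin}(D,1/2)$ distribution. If this number is at least $r$ and no prefix is bad, then $i(\omega)=r$, and the rule misses $\bar\omega$ in table $\omega$. By (12), the probability of a bad prefix is at most
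$$\sum_\nu2^{-|\nu|}(|\nu|+1)e^{-T_{\nu1}/4}\le\sum_{m\ge1}e^{-\tau Q^{2m}/4}<2e^{-\tau Q^2/4}.$$
Average over $\omega$, and take $\varepsilon$ in Lemma 4 smaller than the gap in the last inequality. □

PROOF OF THE LOWER BOUNDS IN THEOREM 1(ii). Take $D=2r$, or $D=r$ when $\tau\ge r$. We may assume $Q\ge640$. The binomial probability in Lemma 7 is at least $1/2$ in the first case. In the second, it equals $2^{-r}\ge2^{-\tau}>2e^{-\tau}$. In both cases the lower bound of the lemma exceeds $e^{-\tau}$, so the price is at least $Q/640$. □

Two points remain open for sequential rules. We have not closed the gap between the exponents $4^{-r}$ and $2^{-r}$. Also, Lemma 7 imposes the margin condition relative to the best listed classifier, as the framework of [14] permits, whereas in Section 3 it holds relative to the Bayes classifier.

Our lower bounds are worst-case statements, with examples that depend on $n$ and on the rule. They do not exclude an adaptive penalty designed for one structured family, such as the square root penalty of Tsybakov and van de Geer [13]. For arbitrary lists, however, the known margin in $\alpha(k)$ cannot be replaced at constant cost by anything computed from the model, its weight and the sample. This remains so in classification under the noise condition of Massart and Nédélec [11].

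## REFERENCES

[1] ARLOT, S. and BARTLETT, P. L. (2011). Margin-adaptive model selection in statistical learning. *Bernoulli* **17** 687–713.

[2] AUDIBERT, J.-Y. (2004). *PAC-Bayesian Statistical Learning Theory*. Ph.D. thesis, Université Paris 6.

[3] BARTLETT, P. L. (2008). Fast rates for estimation error and oracle inequalities for model selection. *Econometric Theory* **24** 545–552.

[4] BLANCHARD, G. and MASSART, P. (2006). Discussion of [6]. *Ann. Statist.* **34** 2664–2671.

[5] CATONI, O. (2007). *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. IMS Lecture Notes–Monograph Series **56**.

[6] KOLTCHINSKII, V. (2006). Local Rademacher complexities and oracle inequalities in risk minimization. *Ann. Statist.* **34** 2593–2656.

[7] KOLTCHINSKII, V. (2006). Rejoinder to the discussion of [6]. *Ann. Statist.* **34** 2697–2706.

[8] KOLTCHINSKII, V. and PANCHENKO, D. (2000). Rademacher processes and bounding the risk of function learning. In *High Dimensional Probability II*. Birkhäuser, Boston.

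[9] LECUÉ, G. (2007). Suboptimality of penalized empirical risk minimization in classification. In *Proceedings of COLT 2007*. arXiv:math/0703811.

[10] MILTERSEN, P. B., NISAN, N., SAFRA, S. and WIGDERSON, A. (1998). On data structures and asymmetric communication complexity. *J. Comput. System Sci.* **57** 37–49.

[11] MASSART, P. and NÉDÉLEC, É. (2006). Risk bounds for statistical learning. *Ann. Statist.* **34** 2326–2366.

[12] TSYBAKOV, A. B. (2004). Optimal aggregation of classifiers in statistical learning. *Ann. Statist.* **32** 135–166.

[13] TSYBAKOV, A. B. and VAN DE GEER, S. A. (2005). Square root penalty: Adaptation to the margin in classification and in edge estimation. *Ann. Statist.* **33** 1203–1224.

[14] VAN DE GEER, S. (2006). Discussion of [6]. *Ann. Statist.* **34**. arXiv:0708.0132.
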